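\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\no}{\succeq_{\mathrm{no}}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\be}{\boldsymbol{\epsilon}}

\title{Optimal and Truthful Selection of Best Paper Awards\\ via a Posterior Isotonic Mechanism}
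\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machine learning conferences choose their best papers from noisy reviews, although authors often know which of their own submissions is strongest. Wen, Su, Collina, Deng and Su showed that the Isotonic Mechanism elicits this ranking truthfully. Their theorem covers every nondecreasing utility when an author nominates one paper, and convex utilities when she nominates several. It gives no guarantee on the quality of the winner. In this paper, we extend the theorem to a family of mechanisms that has the Isotonic Mechanism as a limit and includes the Bayes-optimal award rule. Each paper is scored by its posterior expected value, given the reviews and the reported ranking, under a log-concave working model. We prove truthfulness for every nondecreasing utility at quota one. For conjugate working models, we prove it for every Schur-convex utility at every quota. These guarantees hold even if the working model is wrong. If it is right, our rule is optimal among all rules that are given the true rankings for free. At quota one it is also optimal among all mechanisms that elicit numerical self-assessments and stay truthful under monotone distortions of the review scale. The gain can be large: in a Gaussian model with $M$ prolific authors, our rule finds the best paper with probability tending to one, while the Isotonic Mechanism can have success probability arbitrarily close to $1/M$. An example shows that log-concavity cannot be dropped.
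\end{abstract}

\section{Introduction}

The leading machine learning conferences now handle tens of thousands of papers at a time; ICML 2026 had 26,600 valid submissions \cite{rejoinder}. Best paper awards are especially exposed to review noise at this scale. Only a few papers are chosen, and the highest scores in a large pool owe much to luck.

Authors can help. In the Isotonic Mechanism of Su \cite{su21,su26}, an author ranks her $n$ papers before seeing their review scores $\by=(y_1,\dots,y_n)$. If she reports the ranking $\pi$, the adjusted scores $\hat{\bR}$ solve
\[
\min_{\br}\ \|\by-\br\|^2\qquad\text{subject to}\qquad r_{\pi(1)}\ge\dots\ge r_{\pi(n)}.
\]
Wen, Su, Collina, Deng and Su \cite{wen} applied this mechanism to awards. An author with \emph{quota} $k$ nominates her top $k$ papers, and her utility is
\begin{equation}\label{eq:utility}
U_1(\hat R_{(1)})+\dots+U_k(\hat R_{(k)}),
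\end{equation}
where $\hat R_{(1)}\ge\dots\ge\hat R_{(n)}$ are her sorted adjusted scores. Their main theorem assumes exchangeable additive noise. It states that the true ranking maximizes expected utility if $k=1$ and $U_1$ is nondecreasing, or if the $U_j$ are convex and nondecreasing with $U_j'\ge U_{j+1}'$.

That theorem concerns incentives only. The quality of the selected papers is assessed in \cite{wen} by simulation, and better use of the rankings is left as a future direction. Statistically, the best use is clear: condition on the scores and the rankings, and choose the paper of highest expected quality. The difficulty is that this rule may reward lying. Disagreement between a ranking and the reviews suggests that the author's papers are close in quality, and this can be good news about her nominee. Appendix~\ref{app:example} gives such a case.

We show that log-concavity removes this conflict. Our contributions are as follows.

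\paragraph{Truthfulness beyond projection:} Both conclusions of the theorem in \cite{wen} hold for a family of posterior scoring rules, with no new assumption on the true qualities or the noise (Theorem~\ref{thm:truth}). The original theorem is a limiting case.

\paragraph{Optimal selection:} When reviews follow an exponential family and the prior is log-concave, the best award rule based on the scores and the true rankings belongs to this family. Honest ranking is a dominant strategy under it, so eliciting the rankings costs nothing (Theorem~\ref{thm:optimal}). Projection, in contrast, can be almost as poor as choosing an author at random (Theorem~\ref{thm:gap}).

\subsection{Best Paper Recommending Procedure}\label{sec:procedure}

There are $M$ authors. The papers are partitioned in advance into nonempty sets $I_1,\dots,I_M$, where author $a$ wrote or cowrote every paper in $I_a$. The conference fixes a quota $k$, a number $F$ of ordered prizes, and a statistical working model for each set. We assume $F\le\sum_a\min(k,|I_a|)$.
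\begin{enumerate}
\item Before seeing any review, each author $a$ ranks $I_a$. Her first $\min(k,|I_a|)$ papers are nominated.
\item The adjusted score of a paper is its posterior expected value under the working model, given the reviews and the event that the reported ranking is correct.
\item The nominees are listed by decreasing adjusted score. Ties are broken by a fixed order of the sets, and then by reported rank. The paper in place $l\le F$ receives prize $l$.
\end{enumerate}
This is the \textbf{Blind} protocol of \cite{wen} with a different second step. In their \textbf{Informed Case}, the final decision may also consult the rankings. Theorem~\ref{thm:optimal} shows that, with a correct working model, doing so brings no further gain.

\section{Theoretical Results}

We first define the mechanism for one author. We then study the order-restricted posterior, and finally prove truthfulness and optimality.

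\subsection{Modeling Framework}

\paragraph{Authors.} An author has $n$ papers with true qualities $\bR=(R_1,\dots,R_n)$. For a permutation $\pi$, write $\pi\circ\bx=(x_{\pi(1)},\dots,x_{\pi(n)})$. Let
\[
K=\{\bx\in\Real^n:x_1\ge\dots\ge x_n\}.
\]
The author knows a true ranking $\pi^*$, meaning that $\pi^*\circ\bR\in K$. All utilities and mechanisms are taken to be measurable.

\paragraph{Reviewers.} Review scores lie in an open interval $\Y$, possibly all of $\Real$. They may be discrete.

\begin{assumption}\label{as:noise}
One of the following holds.
\begin{enumerate}
\item[(a)] $\by=\bR+\be$, where $\be$ is exchangeable.
\item[(b)] The $y_i$ are independent with densities $\ell(\cdot\mid R_i)$ relative to a common $\sigma$-finite measure, and $\ell(x\mid r)\ell(x'\mid r')\ge\ell(x\mid r')\ell(x'\mid r)$ whenever $x\ge x'$ and $r\ge r'$.
\end{enumerate}
\end{assumption}

Case (a) is the assumption of \cite{wen}. Case (b) is the monotone likelihood ratio property, and it includes the exponential families of \cite{yan}.

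\paragraph{Posterior Isotonic Mechanism.} The conference computes with a model of its own choosing, which need not describe the actual reviews.

\begin{definition}\label{def:model}
A \emph{working model} consists of an open interval $\Theta$, a convex function $V:\Theta\to\Real$, and a nondecreasing function $v:\Theta\to\Real$, such that
\[
\int_\Theta(1+|v(t)|)\,e^{yt-V(t)}\,dt<\infty\qquad\text{for all }y\in\Y.
\]
It is \emph{conjugate} if $V$ is differentiable, $V$ tends to $+\infty$ at each finite endpoint of $\Theta$, and $v=cV'+d$ for constants $c>0$ and $d$.
\end{definition}

For $\bz\in\Y^n$, put $f_i(t)=e^{z_it-V(t)}$ on $\Theta$ and $f_i=0$ elsewhere. Let $\Pp_{\bz}$ be the law of $\bt=(\theta_1,\dots,\theta_n)$ with density proportional to
\[
\mathbf 1\{\bt\in K\}\prod_{i=1}^nf_i(\theta_i).
\]
Define $m_j(\bz)=\E_{\bz}\,v(\theta_j)$. Given the report $\pi$, the \emph{Posterior Isotonic Mechanism} outputs
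\[
\hat R_{\pi(j)}=m_j(\pi\circ\by),\qquad j=1,\dots,n.
\]
Since $v$ is nondecreasing, $\bmm(\bz)\in K$. Hence $\hat R_{(j)}=m_j(\pi\circ\by)$.

\paragraph{Examples.} Suppose that a paper with parameter $t\in\Theta$ has score density $e^{yt-A(t)}$, and that the parameters are drawn independently from a positive density $p$. With $V=A-\log p$, the law $\Pp_{\pi\circ\by}$ is the posterior of the ranked parameters, given $\by$ and that $\pi$ is correct. The function $A$ is convex, so $V$ is convex for every log-concave $p$.

Suppose further that $\Theta$ is the whole natural parameter space and $p(t)\propto e^{x_0t-n_0A(t)}$ with $n_0\ge0$. Then $V'=(1+n_0)A'-x_0$, so taking $v$ to be the expected review score $A'$ gives a conjugate model. This covers Gaussian, binomial and Poisson scores with Gaussian, beta and gamma priors, respectively.

For $\tau>0$, let $\bmm^\tau$ denote the scores of the conjugate model $\Theta=\Real$, $V(t)=\tau t^2/2$, $v(t)=\tau t$. Let $\bmm^0(\bz)=\bz^+$ be the Euclidean projection of $\bz$ onto $K$. Using $\bmm^0$ in place of $\bmm$ gives the Isotonic Mechanism.

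\subsection{Preliminaries and Technical Backgrounds}

\begin{definition}[\cite{marshall,su26}]
Write $\bz\no\bz'$ if $\sum_{j\le i}z_j\ge\sum_{j\le i}z'_j$ for every $i$, with equality for $i=n$. Write $\bz\succeq\bz'$ if this holds after both vectors are sorted in decreasing order. A function is \emph{order-preserving} if it is nondecreasing for $\no$, and \emph{Schur-convex} if it is nondecreasing for $\succeq$.
\end{definition}

Our first lemma identifies the Isotonic Mechanism as a limit of posterior mechanisms.

\begin{lemma}\label{lem:limit}
For every $\bz\in\Real^n$, we have $\bmm^\tau(\bz)\to\bz^+$ as $\tau\downarrow0$.
\end{lemma}

\begin{proof}
The vector $\bmm^\tau(\bz)$ is the mean of $\bx=\tau\bt$. The density of $\bx$ on $K$ is proportional to $e^{-D(\bx)/(2\tau)}$, where $D(\bx)=\|\bx-\bz\|^2-\|\bz^+-\bz\|^2$. The projection inequality gives $D(\bx)\ge\|\bx-\bz^+\|^2$ on $K$. For $\eta>0$, the set $\{\bx\in K:D(\bx)\le\eta^2/2\}$ has volume $c_\eta>0$. Therefore
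\[
\|\bmm^\tau(\bz)-\bz^+\|
\le\eta+\frac{e^{\eta^2/(4\tau)}}{c_\eta}\int_{\|u\|>\eta}\|u\|e^{-\|u\|^2/(2\tau)}du
\le\eta+\frac1{c_\eta}\int_{\Real^n}\|u\|e^{-\|u\|^2/(4\tau)}du .
\]
Let $\tau\downarrow0$ and then $\eta\downarrow0$.
\end{proof}

Write $g_i=\theta_i-\theta_{i+1}$ for the gaps between consecutive coordinates. The next lemma says that raising one coordinate widens the gaps below it and narrows the gaps above it.

\begin{lemma}\label{lem:gaps}
Fix a working model, $\bz\in\Y^n$, and indices $i<n$ and $j\le n$. Then $\E_{\bz}[g_i\mid\theta_j=t]$ has a version that is nondecreasing in $t$ if $j\le i$, and nonincreasing in $t$ if $j>i$.
\end{lemma}

\begin{proof}
Put $B_{n+1}=1$. For $l=n,\dots,1$, define
\[
b_l=f_lB_{l+1},\qquad B_l(t)=\int_{-\infty}^tb_l(s)\,ds .
\]
Each $B_l$ is bounded, and each $b_l$ is positive, continuous and integrable on $\Theta$.

We show by downward induction that $b_l$ is log-concave on $\Theta$ and that $h_l=b_l/B_l$ is nonincreasing there. The function $b_n=f_n$ is log-concave because $V$ is convex. Suppose $b_l$ is log-concave. For each $s>0$, the ratio $b_l(t-s)/b_l(t)$ is nondecreasing in $t\in\Theta$; it equals zero as long as $t-s\notin\Theta$. Hence
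\[
\frac1{h_l(t)}=\int_0^\infty\frac{b_l(t-s)}{b_l(t)}\,ds
\]
is nondecreasing. Since $h_l=(\log B_l)'$, the function $B_l$ is log-concave, and so is $b_{l-1}=f_{l-1}B_l$. This completes the induction.

Integrating out the later coordinates shows that $\theta_1,\dots,\theta_n$ is a Markov chain. Given $\theta_{l-1}=t$, the distribution function of $\theta_l$ at $s\le t$ is $B_l(s)/B_l(t)$. For $u\in(0,1)$, define $Q_l(t,u)\in\Theta$ by $B_l(Q_l(t,u))=uB_l(t)$. Then $Q_l(t,u)<t$, and implicit differentiation gives
\[
\frac{\partial Q_l}{\partial t}(t,u)=\frac{h_l(t)}{h_l(Q_l(t,u))}\in(0,1].
\]
Thus both $Q_l(t,u)$ and $t-Q_l(t,u)$ are nondecreasing in $t$.

Given $\theta_j=t$, generate the later coordinates by $\theta_l=Q_l(\theta_{l-1},u_l)$, using the same independent uniform variables $u_l$ for every $t$. Then each $\theta_i$ with $i\ge j$ is nondecreasing in $t$, and so is $g_i=\theta_i-Q_{i+1}(\theta_i,u_{i+1})$. This proves the case $j\le i$.

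For $j>i$, apply that case to $(-\theta_n,\dots,-\theta_1)$. Its density is again a product of log-concave factors restricted to $K$, and the gaps that follow its coordinate $-\theta_j$ are $g_{j-1},\dots,g_1$.
\end{proof}

The proof also shows how to compute the score at quota one. The density of $\theta_1$ is proportional to $b_1$, which takes $n-1$ one-dimensional cumulative integrations.

In a conjugate model, the ranking does not affect the total adjusted score. The proof adapts the integration by parts of Diaconis and Ylvisaker \cite{dy} to the cone $K$.

\begin{lemma}\label{lem:sum}
In a conjugate working model, $\sum_jm_j(\bz)=c\sum_jz_j+nd$ for all $\bz\in\Y^n$.
\end{lemma}

\begin{proof}
Each $f_j$ is continuous on $\Real$, continuously differentiable on $\Theta$, unimodal and integrable. It is therefore bounded and absolutely continuous, it vanishes at $\pm\infty$, and its derivative $(z_j-V')f_j$ is integrable. Let $\Phi(\bt)=\prod_jf_j(\theta_j)$. The cone $K$ is a union of full lines parallel to $(1,\dots,1)$. Along each such line, $\Phi$ has derivative $\sum_j\partial_j\Phi$ and vanishes at both ends. By Fubini's theorem,
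\[
0=\int_K\sum_j\partial_j\Phi\,d\bt=\int_{K\cap\Theta^n}\sum_j\bigl(z_j-V'(\theta_j)\bigr)\Phi(\bt)\,d\bt .
\]
Hence $\sum_j\E_{\bz}V'(\theta_j)=\sum_jz_j$, and $v=cV'+d$ gives the claim.
\end{proof}

\subsection{Main Theoretical Guarantees}

Su \cite{su26} proved that $\bz\no\bz'$ implies $\bz^+\succeq(\bz')^+$, and the theorem of \cite{wen} rests on this fact. Our main technical step extends it from projections to posterior expectations.

\begin{proposition}\label{prop:mono}
Let $\bz,\bz'\in\Y^n$ with $\bz\no\bz'$.
\begin{enumerate}
\item[(i)] In every working model, $\theta_1$ is stochastically at least as large under $\Pp_{\bz}$ as under $\Pp_{\bz'}$. In particular, $m_1(\bz)\ge m_1(\bz')$.
\item[(ii)] In every conjugate working model, $\bmm(\bz)\succeq\bmm(\bz')$. The same holds for $\bmm^0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\delta_i=\sum_{j\le i}(z_j-z'_j)$. Then $\delta_i\ge0$ and $\delta_n=0$, and summation by parts gives
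\[
\langle\bz-\bz',\bt\rangle=\sum_{i<n}\delta_ig_i.
\]
Put $\bz(s)=\bz'+s(\bz-\bz')\in\Y^n$ for $s\in[0,1]$. Let $\psi$ be either $v$ or a bounded nondecreasing function. The expectation $\E_{\bz}\psi(\theta_j)$ is a ratio of two Laplace transforms in $\bz$, and both converge absolutely on the open set $\Y^n$. We may therefore differentiate under the integral sign:
\begin{equation}\label{eq:derivative}
\frac{d}{ds}\,\E_{\bz(s)}\psi(\theta_j)=\sum_{i<n}\delta_i\Cov_{\bz(s)}\bigl(\psi(\theta_j),g_i\bigr).
\end{equation}
Two nondecreasing functions of one random variable have nonnegative covariance. Conditioning on $\theta_j$ and applying Lemma~\ref{lem:gaps}, we obtain, at every point of $\Y^n$,
\begin{equation}\label{eq:signs}
\Cov(\psi(\theta_j),g_i)\ge0\quad\text{if }j\le i,
\qquad
\Cov(\psi(\theta_j),g_i)\le0\quad\text{if }j>i.
\end{equation}
For $j=1$, every term of \eqref{eq:derivative} is nonnegative. This proves (i).

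Now let the model be conjugate, and write $C_{ji}=\Cov(v(\theta_j),g_i)$. Differentiating the identity of Lemma~\ref{lem:sum} in the direction $\boldsymbol e_i-\boldsymbol e_{i+1}$ gives $\sum_{j=1}^nC_{ji}=0$. Together with \eqref{eq:signs}, this yields
\[
\sum_{j\le l}C_{ji}\ge0\quad\text{if }l\le i,
\qquad
\sum_{j\le l}C_{ji}=-\sum_{j>l}C_{ji}\ge0\quad\text{if }l>i.
\]
By \eqref{eq:derivative}, each partial sum $\sum_{j\le l}m_j(\bz(s))$ is nondecreasing in $s$, and the full sum is constant. Both $\bmm(\bz)$ and $\bmm(\bz')$ lie in $K$, so $\bmm(\bz)\succeq\bmm(\bz')$. The statement for $\bmm^0$ follows from Lemma~\ref{lem:limit}.
\end{proof}

To pass from this monotonicity to incentives, we use two known arguments. Case (a) below is the coupling of \cite{su26}. Case (b) is the transposition argument of \cite{hps}; a swap argument is also used for the Isotonic Mechanism in \cite{yan}.

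\begin{lemma}[Criterion for truthfulness]\label{lem:criterion}
Under Assumption~\ref{as:noise}, let $\varphi:\Y^n\to\Real$ be order-preserving. Then $\varphi(\pi^*\circ\by)$ stochastically dominates $\varphi(\pi\circ\by)$ for every $\pi$.
\end{lemma}

\begin{proof}
The indicators $\mathbf 1\{\varphi>t\}$ are also order-preserving. It is therefore enough to compare expectations for bounded $\varphi$.

In case (a), $\pi\circ\by$ has the law of $\pi\circ\bR+\be$, and likewise for $\pi^*$. Since $\pi^*\circ\bR$ is sorted, $\pi^*\circ\bR+\be\no\pi\circ\bR+\be$ for every value of $\be$. The claim follows.

In case (b), suppose $R_{\pi(i)}\le R_{\pi(i+1)}$, and let $\pi'$ be $\pi$ with these two positions exchanged. Let $q$ be the density of $\pi'\circ\by$, and let $\tilde{\bz}$ be $\bz$ with coordinates $i$ and $i+1$ exchanged. Integrating against the product measure,
\[
\E\varphi(\pi'\circ\by)-\E\varphi(\pi\circ\by)
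=\int_{z_i>z_{i+1}}\bigl(\varphi(\bz)-\varphi(\tilde{\bz})\bigr)\bigl(q(\bz)-q(\tilde{\bz})\bigr).
\]
The first factor is nonnegative because $\bz\no\tilde{\bz}$ on this region. The second is nonnegative by the likelihood ratio property. Finitely many such exchanges turn $\pi$ into $\pi^*$.
\end{proof}

\begin{theorem}[Truthfulness]\label{thm:truth}
Let $\bR$ be arbitrary and let Assumption~\ref{as:noise} hold. In each of the following cases, the author's utility under a true ranking stochastically dominates her utility under any other report.
\begin{enumerate}
\item[(i)] The working model is arbitrary, and her utility is a nondecreasing function of $\hat R_{(1)}$.
\item[(ii)] The working model is conjugate, or the scores are given by $\bmm^0$, and her utility is a Schur-convex function of $\hat{\bR}$.
\end{enumerate}
Case (ii) includes all the utilities \eqref{eq:utility} allowed in the main theorem of \cite{wen}, at every quota.
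\end{theorem}

\begin{proof}
In both cases the utility equals $\varphi(\pi\circ\by)$ for a function $\varphi$ that does not depend on $\pi$. Proposition~\ref{prop:mono} shows that $\varphi$ is order-preserving, so Lemma~\ref{lem:criterion} applies.

For the last assertion, take $\bx\succeq\bx'$ with both vectors in $K$. Then $x_1\ge x'_1$, which settles $k=1$. In the convex case, let $u_j$ be the right derivative of $U_j$ at $x'_j$ for $j\le k$, and put $u_j=0$ for $j>k$. The hypotheses give $u_1\ge\dots\ge u_n$. By convexity and summation by parts,
\[
\sum_{j\le k}\bigl(U_j(x_j)-U_j(x'_j)\bigr)\ge\sum_{j\le n}u_j(x_j-x'_j)
=\sum_{i<n}(u_i-u_{i+1})\sum_{j\le i}(x_j-x'_j)\ge0. \qedhere
\]
\end{proof}

Taking $\bmm^0$ and Assumption~\ref{as:noise}(a) recovers the theorem of \cite{wen}. Their individual rationality result extends as well. The density of $\theta_1$ is proportional to $f_1B_2$ with $B_2$ nondecreasing, so $m_1(\bz)\ge\int vf_1/\int f_1$. Thus the top nominee scores at least as much as it would if it were evaluated alone.

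Theorem~\ref{thm:truth} leaves the conference free to choose the working model. We now show that the correct model gives an optimal procedure. Fix prize weights $\beta_1\ge\dots\ge\beta_F\ge0$ and a nondecreasing function $v$. An assignment of the $F$ prizes to distinct papers $i_1,\dots,i_F$ is \emph{feasible} if it uses at most $k$ papers from each $I_a$. The \emph{value} of a rule that produces feasible assignments is
\[
\E\sum_{l=1}^F\beta_l\,v(R_{i_l}).
\]

\begin{assumption}[Correct working model]\label{as:bayes}
The qualities are independent, and those in $I_a$ have a positive density $p_a$ on $\Theta$, with $\E|v(R_i)|<\infty$. Given the qualities, the scores are independent, and $y_i$ has density $e^{yR_i-A(R_i)}$ relative to a $\sigma$-finite measure $\nu$ on $\Y$. For each $a$, the triple $(\Theta,A-\log p_a,v)$ is a working model, and the conference uses it for $I_a$.
\end{assumption}

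Measuring quality by the natural parameter is only a choice of scale, since $v$ is an arbitrary nondecreasing function.

We also compare with mechanisms that ask for more than a ranking. Suppose $k=1$ and each paper has a single author. In a \emph{direct mechanism}, each author $a$ reports a vector $\br^a\in\Theta^{I_a}$ before seeing the reviews. A feasible assignment is then drawn as a function of all reports $\br$ and all scores $\by$. Let $W_a(\br,\by)$ be the expected weight of the prize that $a$ receives.

Call the mechanism \emph{scale-robust} if reporting her true qualities maximizes $\E W_a$ for every author $a$, every $\bR$, all reports of the others, and every increasing bijection $\rho:\Theta\to\Theta$, when the scores are drawn with parameters $\rho(R_i)$. In words, honesty must remain dominant when reviewers apply the quality scale differently from authors. Monotone miscalibration of this kind is studied in \cite{wangshah}.

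\begin{theorem}[Optimality]\label{thm:optimal}
The procedure of Section~\ref{sec:procedure} has the following properties.
\begin{enumerate}
\item[(i)] Let the working models, the quota and the coauthorship be arbitrary. Suppose Assumption~\ref{as:noise} holds for the scores in $I_a$, conditionally on all other scores. Whatever the others report, a true ranking of $I_a$ maximizes, for every $l\le F$, the probability that a paper coauthored by $a$ wins one of the first $l$ prizes.
\item[(ii)] Under Assumption~\ref{as:bayes} and truthful reports, it has the largest value among all randomized rules that observe the scores and the true rankings of $I_1,\dots,I_M$. The competing rules face no incentive constraint.
\item[(iii)] If in addition $k=1$ and each paper has a single author, it is scale-robust, and it has the largest value among all scale-robust direct mechanisms.
\end{enumerate}
\end{theorem}

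\begin{proof}
(i) Let $J_a\supseteq I_a$ be the set of papers that $a$ coauthors. Fix the other reports and the scores outside $I_a$. This fixes the nominees outside $I_a$ and their adjusted scores. The best place held by a paper in $J_a$ is one plus the number of nominees outside $J_a$ that precede every nominee in $J_a$. Of the nominees from $I_a$, only the first affects this number. The number is therefore a nonincreasing function of that nominee's adjusted score, and the function does not depend on the report. Apply Theorem~\ref{thm:truth}(i) conditionally, and then average.

(ii) Given the scores and the true rankings, the conditional expectation of $v(R_i)$ is $\hat R_i$. The conditional value of an assignment is thus $\sum_l\beta_l\hat R_{i_l}$. If the assignment uses $j\le k$ papers from $I_a$, replace them, in rank order, by the top $j$ papers of $I_a$. This cannot lower the value, because adjusted scores are nonincreasing along each ranking. Now only nominees are used. As the weights are nonnegative and nonincreasing, the best such assignment takes the $F$ highest scores in decreasing order, which is what the procedure does.

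(iii) View the procedure as a direct mechanism that uses only the ranking of each reported vector. Scores with parameters $\rho(R_i)$ satisfy Assumption~\ref{as:noise}(b). The expected prize weight is a nonnegative combination of the probabilities in (i), so the procedure is scale-robust.

Now take any scale-robust mechanism. Fix $a$ and the reports $\br^{-a}$ of the others. Let $\bx,\bx'\in\Theta^{I_a}$ each have distinct coordinates, with the same ranking $\pi$. Let $\boldsymbol\eta$ be any parameter vector for all the papers whose coordinates in $I_a$ are distinct and have ranking $\pi$. There is an increasing bijection $\rho$ of $\Theta$ with $\rho(x_i)=\eta_i$ for $i\in I_a$. Scale-robustness at the qualities $R_i=\rho^{-1}(\eta_i)$ gives
\[
\E_{\boldsymbol\eta}\,W_a(\bx,\br^{-a},\by)\ge\E_{\boldsymbol\eta}\,W_a(\bx',\br^{-a},\by),
\]
where the scores have parameters $\boldsymbol\eta$. Exchanging $\bx$ and $\bx'$ gives equality. These vectors $\boldsymbol\eta$ form a nonempty open set. By uniqueness of Laplace transforms, $W_a(\bx,\br^{-a},\cdot)=W_a(\bx',\br^{-a},\cdot)$ almost everywhere for the product of the measures $\nu$.

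Choose one such vector $\bx_\pi$ for each ranking $\pi$. Let $\pi_a$ be the true ranking of $I_a$, which is almost surely strict, and let $i(a)$ be the best paper in $I_a$. Conditioning on $\bR$ shows that
\[
W_a(\bR,\by)=W_a(\bx_{\pi_a},\bR^{-a},\by)\quad\text{almost surely}.
\]
Independence across authors gives $\E[v(R_{i(a)})\mid\pi_a,\bR^{-a},\by]=\hat R_{i(a)}$. Hence the value of the mechanism is at most
\[
\E\sum_aW_a(\bR,\by)\,v(R_{i(a)})=\E\sum_aW_a(\bR,\by)\,\hat R_{i(a)} .
\]
The sum on the right is an average of the quantities $\sum_l\beta_l\hat R_{i(a_l)}$ over lists of distinct authors $a_1,\dots,a_F$. The procedure attains the largest of these quantities.
\end{proof}

A conference may instead want to maximize the chance of finding the single best paper. That objective is also compatible with honesty.

\begin{corollary}\label{cor:best}
Let Assumption~\ref{as:bayes} hold, with $F=1$ and one author per paper. Among all rules that observe the scores and the true rankings, the largest probability of selecting the best paper is attained by a rule under which a true ranking maximizes each author's chance of winning, for every $\bR$ and all reports of the others.
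\end{corollary}

\begin{proof}
Let $\bz^a$ be the scores of author $a$ in her reported order, and let $H_a$ be the distribution function of $\theta_1$ under $\Pp_{\bz^a}$ in her working model. Under truthful reports, the posterior probability that her top paper is the best overall is $P_a=\int\prod_{b\ne a}H_b\,dH_a$. It is therefore optimal to select the top paper of the author with the largest $P_a$, breaking ties in a fixed order.

If $\bz^a$ increases in the order $\no$, then $H_a$ weakly decreases at every point, by Proposition~\ref{prop:mono}(i). So $P_a$ weakly increases and every other $P_b$ weakly decreases. The indicator that $a$ wins is thus order-preserving in $\bz^a$. Apply Lemma~\ref{lem:criterion} conditionally on the other scores.
\end{proof}

\section{Comparison of the Best Paper Recommending Procedures}

We now measure how much the Isotonic Mechanism can lose. As in the simulations of \cite{wen}, the quality of a paper is an author effect plus independent noise. There is one prize, and there are $M\ge2$ authors, each the sole author of $n$ papers. For fixed $\kappa,\sigma>0$, let
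\[
R_i^a=\alpha_a+\xi_i^a,\qquad y_i^a=R_i^a+\sigma\epsilon_i^a,
\]
where $\alpha_a\sim\mathcal N(0,\kappa^2)$ and $\xi_i^a,\epsilon_i^a\sim\mathcal N(0,1)$ are all independent.

The qualities of one author are now correlated, but our results still apply. Drop the index $a$, and put $\lambda=1/(1+\sigma^2)$ and $\tau=\sigma^2(1+\sigma^2)$. Given $\by$, the variables $R_i-(1-\lambda)\alpha$ are independent of each other and of $\alpha$, with laws $\mathcal N(\lambda y_i,\lambda^2\tau)$. They have the same ranking as $\bR$. Consequently
\begin{equation}\label{eq:hier}
\E[R_{\pi(j)}\mid\by,\ \pi^*=\pi]=\lambda\,m_j^\tau(\pi\circ\by)+\frac{(1-\lambda)\kappa^2}{1+\sigma^2+n\kappa^2}\sum_iy_i .
\end{equation}
Vectors related by $\no$ have equal sums, so these scores inherit Proposition~\ref{prop:mono}(ii). The proofs of Theorem~\ref{thm:truth} and of Theorem~\ref{thm:optimal}(i) and (ii) then apply unchanged. Selecting by \eqref{eq:hier} is thus truthful, and it maximizes the expected quality of the winner.

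\begin{theorem}\label{thm:gap}
In this model, let the quota be one, let the authors report truthfully, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] With the scores \eqref{eq:hier}, the best paper wins with probability tending to $1$.
\item[(ii)] With the Isotonic Mechanism, the best paper wins with probability tending to a limit $L(\sigma)<1$. Moreover, $L(\sigma)\to1/M$ as $\sigma\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $t_n=\sqrt{2\log n}$. We use a standard fact about Gaussian extremes \cite{david}: for fixed $j$, the $j$th largest of $n$ independent standard normal variables satisfies $\xi_{(j)}-t_n\to0$ in probability, and for $j=1$ also in $L^1$. In particular, $R^a_{(1)}-t_n\to\alpha_a$ in $L^1$.

(i) The average score $\bar y^a$ also tends to $\alpha_a$ in $L^1$. Consider the rule that selects the top paper of the author with the largest $\bar y^a$. Its winner falls short of the best quality by at most
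\[
2\max_a\bigl|R^a_{(1)}-t_n-\bar y^a\bigr|,
\]
which tends to zero in $L^1$. By optimality, the shortfall under \eqref{eq:hier} also tends to zero in $L^1$. The winner is always some author's best paper. So, whenever it is not the best overall, the shortfall is at least the gap between the two largest values of $R^a_{(1)}$. This gap converges in probability to the gap between the two largest $\alpha_a$, which is almost surely positive. Hence the error probability tends to zero.

(ii) Index each author's noise variables by true rank. They remain independent standard normal variables, independent of the qualities, so we may take them from one infinite sequence. Let $\bar\epsilon^{\,a}_l$ be the average of the first $l$ of them, and let $Z_a=\sup_{l\ge1}\bar\epsilon^{\,a}_l$. Almost surely $\bar\epsilon^{\,a}_l\to0$ and some $\bar\epsilon^{\,a}_l$ is positive, so the supremum is finite and attained. Each average is Gaussian, so the law of $Z_a$ has no atoms.

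The first coordinate of the projection is $z_1^+=\max_{l\le n}(z_1+\dots+z_l)/l$ \cite{rwd}. For each fixed $j\le n$, the top isotonic score $T_a$ of author $a$ therefore satisfies
\[
\xi^a_{(j)}+\sigma\max_{l\le j}\bar\epsilon^{\,a}_l\ \le\ T_a-\alpha_a\ \le\ \xi^a_{(1)}+\sigma Z_a .
\]
Letting $n\to\infty$ and then $j\to\infty$ shows that $T_a-t_n\to\alpha_a+\sigma Z_a$ in probability. These limits are almost surely distinct, so the success probability converges to
\[
L(\sigma)=\Pp\bigl(\arg\max_a(\alpha_a+\sigma Z_a)=\arg\max_a\alpha_a\bigr).
\]
The $Z_a$ are independent of each other and of the $\alpha_a$. They are unbounded above because $Z_a\ge\epsilon_1^a$. Hence $L(\sigma)<1$. As $\sigma\to\infty$, the first maximizer converges almost surely to $\arg\max_aZ_a$, which is uniform and independent of the $\alpha_a$. Hence $L(\sigma)\to1/M$.
\end{proof}

Part (ii) is an instance of the known inconsistency of monotone estimators at an endpoint \cite{woodroofe}. It matters here because the award is decided by exactly that endpoint.

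\section{Conclusions}

Under log-concavity, a conference can use the authors' rankings in the statistically optimal way and still receive honest rankings. Table~\ref{tab:summary} collects the guarantees.

\begin{table}[h]
\centering
\caption{Truthfulness holds under Assumption~\ref{as:noise}. Optimality refers to a correct working model.}
\label{tab:summary}
\begin{tabular}{llc}
\toprule
Adjusted scores & Utilities with proved truthfulness & Optimal selection\\
\midrule
Projection \cite{wen} & Schur-convex, at every quota & No\\
Posterior, conjugate model & Schur-convex, at every quota & Yes\\
Posterior, any working model & Nondecreasing in the top score & Yes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions in Relation to Prior Work}

The closest work is \cite{wen}, from which we take the award setting, the quotas, and the observation that quota one needs no convexity. The route to truthfulness through $\no$ and majorization is due to Su \cite{su21,su26}. Yan, Su and Fan \cite{yan} treated exponential families, and Wu, Xu, Guo and Su \cite{wu} treated overlapping authorship by partitioning the papers. All of these works adjust scores by projection. Zhang, Schoenebeck and Su \cite{zhang} avoid convexity through sequential review, and they also suggest assigning each paper to one of its authors. They evaluate the conference's utility by simulation. To our knowledge, the truthfulness of the Bayes-optimal rule has not been proved before.

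The posterior estimators themselves are classical \cite{blumenthal,hartigan}, and Bayesian calibration of review scores comes up in the discussion summarized in \cite{rejoinder}. Lemma~\ref{lem:gaps} is a version, for nonidentical factors, of known dependence properties of order statistics \cite{tukey,kim}. It uses the familiar preservation of log-concavity under integration \cite{bagnoli}. Our contribution is Proposition~\ref{prop:mono} and its consequences for incentives.

Both \cite{su26} and \cite{yan} show that rankings are the finest information that certain projection mechanisms can elicit. Theorem~\ref{thm:optimal}(iii) allows arbitrary direct mechanisms and requires scale-robustness instead. The idea that robustness leads to ordinal mechanisms appears in Frankel \cite{frankel} and Carroll \cite{carroll}. Finally, our rule is a best response to honest reports, so a conference with a correct model need not commit to it. This parallels the comparative cheap talk of Chakraborty and Harbaugh \cite{ch}, here with a receiver who also observes noisy scores.

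\subsection{Limitations and Future Directions}

\paragraph{Model choice.} Our optimality results need a correct working model, although the incentive results do not. Convexity of $V$ is sufficient for truthfulness and cannot be omitted, but we do not claim that it is necessary. The best truthful rule for a general prior remains unknown.

\paragraph{Several awards per author.} Theorem~\ref{thm:optimal}(i) concerns the best prize an author wins. It does not cover an author who can win several prizes and maximizes their number. Such counting objectives already defeat the Isotonic Mechanism \cite{zhang}.

\paragraph{Coauthors and imperfect knowledge.} With overlapping authorship, our optimality claim is relative to the rankings of the sets $I_a$. We do not combine the rankings of several coauthors. As in \cite{wen}, we also assume that authors know the true order of their papers.

\appendix

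\section{Example Without Log-Concavity}\label{app:example}

We show that the Bayes-optimal rule can reward a false ranking when $V$ is not convex, even if the model is correct. There is one prize. Each score is Bernoulli with mean $\mu$, and the conference maximizes the expected $\mu$ of the winner. Author 1 has two papers with independent, identically distributed means. Author 2 has one paper.

First let the prior of author 1 put masses $4/9$, $1/9$, $4/9$ on $0$, $1/4$, $1/2$. Her ordered means $X\ge Y$ then have the following law.
\[
\begin{array}{c|cccccc}
(X,Y)&(\frac12,\frac12)&(\frac12,\frac14)&(\frac12,0)&(\frac14,\frac14)&(\frac14,0)&(0,0)\\[2pt]\hline
81\times\text{probability}&16&8&32&1&8&16
\end{array}
\]
Given the ranked scores $(z_1,z_2)$, the posterior mean of $X$ is
\[
m_1(z_1,z_2)=\frac{\E[X\Lambda]}{\E[\Lambda]},\qquad
\Lambda=X^{z_1}(1-X)^{1-z_1}Y^{z_2}(1-Y)^{1-z_2}.
\]
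Direct calculation gives
\[
m_1(0,0)=\tfrac{841}{2916}<m_1(1,0)=\tfrac{771}{1612}<0.48,
\qquad
0.49<m_1(0,1)=\tfrac{163}{332}<m_1(1,1)=\tfrac{161}{324}.
\]
Each value is a ratio of expectations of bounded continuous functions, with a positive denominator. The strict inequalities therefore persist for a prior with a positive density on $(0,1)$ that is weakly close enough to this one. Fix such a prior. Give author 2 a positive prior density so concentrated near $0.485$ that her posterior mean lies in $(0.48,0.49)$ for either score.

The optimal rule now awards author 1 exactly when $z_2=1$. Her chance of winning is the mean of the paper she ranks \emph{second}. Whenever her two papers differ in quality, she strictly prefers to reverse the true ranking.

\begin{thebibliography}{99}
\small

\bibitem{bagnoli} M.~Bagnoli and T.~Bergstrom. Log-concave probability and its applications. \emph{Economic Theory}, 26:445--469, 2005.

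\bibitem{blumenthal} S.~Blumenthal and A.~Cohen. Estimation of two ordered translation parameters. \emph{Annals of Mathematical Statistics}, 39:517--530, 1968.

\bibitem{carroll} G.~Carroll. On mechanisms eliciting ordinal preferences. \emph{Theoretical Economics}, 13:1275--1318, 2018.

\bibitem{ch} A.~Chakraborty and R.~Harbaugh. Comparative cheap talk. \emph{Journal of Economic Theory}, 132:70--94, 2007.

\bibitem{david} H.~A. David and H.~N. Nagaraja. \emph{Order Statistics}. Wiley, third edition, 2003.

\bibitem{dy} P.~Diaconis and D.~Ylvisaker. Conjugate priors for exponential families. \emph{Annals of Statistics}, 7:269--281, 1979.

\bibitem{frankel} A.~Frankel. Aligned delegation. \emph{American Economic Review}, 104:66--83, 2014.

\bibitem{hartigan} J.~A. Hartigan. Uniform priors on convex sets improve risk. \emph{Statistics \& Probability Letters}, 67:285--288, 2004.

\bibitem{hps} M.~Hollander, F.~Proschan, and J.~Sethuraman. Functions decreasing in transposition and their applications in ranking problems. \emph{Annals of Statistics}, 5:722--733, 1977.

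\bibitem{kim} S.~H. Kim and H.~A. David. On the dependence structure of order statistics and concomitants of order statistics. \emph{Journal of Statistical Planning and Inference}, 24:363--368, 1990.

\bibitem{marshall} A.~W. Marshall, I.~Olkin, and B.~C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, second edition, 2011.

\bibitem{rwd} T.~Robertson, F.~T. Wright, and R.~L. Dykstra. \emph{Order Restricted Statistical Inference}. Wiley, 1988.

\bibitem{rejoinder} B.~Su, J.~Zhang, N.~Collina, Y.~Yan, D.~Li, K.~Cho, J.~Fan, A.~Roth, and W.~Su. Rejoinder: The ICML 2023 ranking experiment: Examining author self-assessment in ML/AI peer review. arXiv:2605.25172, 2026.

\bibitem{su21} W.~J. Su. You are the best reviewer of your own papers: An owner-assisted scoring mechanism. In \emph{Advances in Neural Information Processing Systems}, 34:27929--27939, 2021.

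\bibitem{su26} W.~Su. You are the best reviewer of your own papers: The Isotonic Mechanism. \emph{Operations Research}, 74(2):804--824, 2026. arXiv:2206.08149.

\bibitem{tukey} J.~W. Tukey. A problem of Berkson, and minimum variance orderly estimators. \emph{Annals of Mathematical Statistics}, 29:588--592, 1958.

\bibitem{wangshah} J.~Wang and N.~B. Shah. Your 2 is my 1, your 3 is my 9: Handling arbitrary miscalibrations in ratings. In \emph{AAMAS}, 2019.

\bibitem{wen} G.~G. Wen, B.~Su, N.~Collina, Z.~Deng, and W.~Su. Recommending best paper awards for ML/AI conferences via the Isotonic Mechanism. arXiv:2601.15249, 2026.

\bibitem{woodroofe} M.~Woodroofe and J.~Sun. A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. \emph{Statistica Sinica}, 3:501--515, 1993.

\bibitem{wu} J.~Wu, H.~Xu, Y.~Guo, and W.~J. Su. An Isotonic Mechanism for overlapping ownership. arXiv:2306.11154, 2023.

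\bibitem{yan} Y.~Yan, W.~J. Su, and J.~Fan. Isotonic Mechanism for exponential family estimation in machine learning peer review. \emph{Journal of the Royal Statistical Society, Series B}, 87(5):1422--1456, 2025.

\bibitem{zhang} Y.~Zhang, G.~Schoenebeck, and W.~Su. Eliciting honest information from authors using sequential review. In \emph{AAAI}, 2024. arXiv:2311.14619.

\end{thebibliography}

\end{document}
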